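\documentclass[12pt]{article}

\usepackage{fullpage, amsmath, amssymb, amsthm}
\usepackage{enumerate, parskip}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{procedure}{Procedure}

\newcommand{\Ldom}{\mathbb{L}}
\newcommand{\Wdom}{\mathbb{W}}
\newcommand{\Hdom}{\mathbb{H}}
\newcommand{\SAv}{\mathbb{S}_{A,v}}
\newcommand{\SAU}{\mathbb{S}_{A,U}}
\newcommand{\BB}{\mathcal{B}}

\title{\bfseries A short proof of exposure uniformity\\ in group formation experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Group formation experiments randomize who is grouped with whom, whereas a convenient test for peer effects shuffles the resulting exposures. The main theorem of Basse, Ding, Feller, and Toulis justifies the shuffle: under a symmetric design, with equivariant exposures and focal units, the exposure vector is conditionally uniform on each orbit. In this paper, we prove that theorem in one paragraph, with no lemmas and no outside results. A single injection shows that any vector in an orbit is at least as likely as any other. The proof invokes each of the three hypotheses once, and we show that none of them can be dropped. We then recover the finite-sample validity of the permutation tests for two standard designs.
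\end{abstract}

\section{Introduction}

Roommates, classmates, and business contacts may all shape what a person achieves. Assigning people to groups at random makes it possible to separate this influence from the choice of company \citep{sacerdote2001, li2019}. A university that allocates rooms by lottery can ask, for instance, whether grades respond to the number of well-prepared roommates, which is called the student's \emph{exposure}.

\citet{bdft}, henceforth BDFT, answer such questions with a permutation test. The analyst keeps the \emph{focal units}, whose exposures the null hypothesis speaks about, and shuffles exposures among focal units with the same attribute. Since the experiment randomized group labels and not exposures, this step needs a justification. BDFT supply it in their Theorem~1, which says that all the shuffled exposure vectors are conditionally equally likely. Their proof first derives a symmetry of the conditional law of the labels by Bayes' rule, and then carries that symmetry over to the exposures.

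Our contribution is a proof that never forms this conditional law. Suppose that an allowed permutation turns the exposure vector $x$ into $y$. Applied to the labels, it turns each assignment producing $x$ into an equally likely assignment producing $y$, with the same focal units. So $y$ is at least as likely as $x$. As the pair was arbitrary, all these vectors are equally likely. Appendix~\ref{proof:main} writes this out in symbols, and that is the entire proof.

Two lines of earlier work are relevant. The first concerns randomization tests under interference, where focal units were developed by \citet{aronow2012}, \citet{athey2018}, and \citet{bft2019}. The closest work is BDFT itself, together with \citet{xu2021}, who add a second intervention to the experiment. The theorem and the tests below are due to BDFT, and the map that we use also appears in their Lemma~D.2.\footnote{Numbers attached to BDFT refer to the version of arXiv:1904.02308 in which Theorem~1 has Conditions (a)--(c) and the proofs form Appendix~D.} The second line studies which operations preserve distributional symmetry. Equivariant maps do so (\citealp{dean1990}; see \citealp[Theorem~3]{kuchibhotla2020}, and \citealp{dobriban2023}). Conditioning on an equivariant selection preserves the symmetries that fix the selection (\citealp[Lemma~10.7]{abb2024}; \citealp[Proposition~5]{koning2023}). Our argument is a one-sided form of the change of variables familiar from this literature. We claim a simpler proof, not a new principle, and make the comparison in Section~\ref{sec:compare}.

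\section{Setup and framework}

\subsection{Notation}

There are $N$ units, with fixed attributes $A=(A_i)_{i=1}^N$, and $K$ groups. The experimenter draws a label vector $L$ from $\Ldom=\{1,\ldots,K\}^N$, where $L_i$ is the group of unit $i$. We write $P(\ell)$ for $P(L=\ell)$ and allow it to be zero. The analyst chooses two maps,
\[
w:\Ldom\to\Wdom^N \qquad\text{and}\qquad u:\Ldom\to\{0,1\}^N,
\]
where $\Wdom$ is the set of exposure levels. They give the exposure vector $W=w(L)$ and the vector of focal indicators $U=u(L)$.

\subsection{Null hypotheses and focal units}

The main theorem concerns general $w$ and $u$ and does not involve outcomes. For testing, we assume that the observed outcome of unit $i$ is $Y_i(W_i)$, for a fixed function $Y_i$ on $\Wdom$. Given a set of levels $\Hdom\subseteq\Wdom$, the null hypothesis is
\[
H_0^{\Hdom}:\quad Y_i \text{ is constant on } \Hdom \text{ for every } i.
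\]
Taking $\Hdom=\Wdom$ gives the global sharp null, and taking two levels gives a pairwise null. The maps that BDFT use for these hypotheses are
\begin{equation}\label{eq:maps}
w_i(\ell)=\{A_j: j\neq i,\ \ell_j=\ell_i\},
\qquad
u_i(\ell)=\mathbf{1}\{w_i(\ell)\in\Hdom\}.
\end{equation}
Here $w_i(\ell)$ is a multiset. It may be replaced by a summary such as its sum, provided the same summary is used for all units.

\subsection{Toy example and the key idea}

Let $A=(1,1,0,0,0,0)$, and place the six units in two rooms of three, with all $20$ label vectors equally likely. Let $W_i$ count the roommates of unit $i$ with attribute $1$, and take $\Hdom=\{0,2\}$. Exchanging units $3$ and $4$ has the following effect.
\[
\begin{array}{lccc}
\text{labels}      & (1,1,1,2,2,2)   & \longmapsto & (1,1,2,1,2,2)\\
                   & (2,2,2,1,1,1)   & \longmapsto & (2,2,1,2,1,1)\\[4pt]
\text{exposures}   & x=(1,1,2,0,0,0) &             & y=(1,1,0,2,0,0)\\
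\text{focal units} & 3,4,5,6         &             & 3,4,5,6
\end{array}
\]
The left column lists every assignment that produces $x$. Each has its own equally likely partner that produces $y$, so $y$ is at least as likely as $x$. We need not check that the right column is a complete list, because the same reasoning applies with $x$ and $y$ reversed.

The comparison is limited to vectors related by such exchanges. Here $x$ and $y$ each have probability $2/20$, while the exposure vector $(0,0,1,1,1,1)$ has probability $12/20$.

\section{From design symmetry to uniform exposures}

\subsection{Stabilizers and orbits}

A permutation $\pi$ of the units acts on a vector $x$ of length $N$ by moving entry $i$ to position $\pi(i)$, so that $(\pi x)_{\pi(i)}=x_i$. Distinct vectors remain distinct under $\pi$.

\begin{definition}[Stabilizer]
For $v\in\{0,1\}^N$, let $\SAv$ be the group of permutations $\pi$ with $\pi A=A$ and $\pi v=v$.
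\end{definition}

These are the permutations that move units only within the strata formed by attribute and focal status.

\begin{definition}[Orbit]
An orbit of $\SAv$ in $\Wdom^N$ is a set $\BB=\{\pi z:\pi\in\SAv\}$, where $z\in\Wdom^N$.
\end{definition}

An orbit thus collects all rearrangements of one vector within strata. Any member can be turned into any other by an element of $\SAv$, since $\tau\sigma^{-1}$ sends $\sigma z$ to $\tau z$.

\subsection{Main result: Exposures are uniform on orbits}

BDFT state their theorem for the group $\SAU$, which depends on the realized focal vector. We write $v$ for that realized value.

\begin{theorem}[BDFT, Theorem 1]\label{thm:main}
Fix $v\in\{0,1\}^N$. Assume that, for all $\pi\in\SAv$ and $\ell\in\Ldom$,
\begin{enumerate}[(a)]
\item $P(\pi\ell)=P(\ell)$ \quad (the design is symmetric);
\item $w(\pi\ell)=\pi w(\ell)$ \quad (the exposures are equivariant);
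\item $u(\pi\ell)=\pi u(\ell)$ \quad (the focal selection is equivariant).
\end{enumerate}
Let $\BB$ be an orbit of $\SAv$ in $\Wdom^N$. Then $W$ is uniform on $\BB$ conditionally on either of the events
\[
\text{(i)}\ \ \{W\in\BB,\ U=v\}, \qquad\qquad \text{(ii)}\ \ \{W\in\BB\},
\]
provided that the event has positive probability.
\end{theorem}

The proof is in Appendix~\ref{proof:main}. We treat both events because the statement in BDFT displays (ii), while their proof and their tests work with (i). One may also regard the orbit as random. If the conditions hold for each attainable $v$, then (i) says that, given $U$ and the orbit of $W$ under $\SAU$, the vector $W$ is uniform on that orbit. This law depends only on the orbit, so it is also the law of $W$ given the orbit alone.

The proof uses less than the theorem assumes. For (i), it needs Conditions (a)--(c) only at those $\ell$ with $u(\ell)=v$. It is therefore enough to check each label vector against the stabilizer of its own focal set. For (ii), the proof does not need Condition~(c). For (i), on the other hand, no condition can be removed outright; Appendix~\ref{proof:needed} gives a counterexample for each.

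As BDFT observe, the last two conditions are automatic for the usual exposures and focal units. We verify this in Appendix~\ref{proof:lemma}. The lemma serves only to apply the theorem and plays no part in its proof.

\begin{lemma}[BDFT, Lemma 1]\label{lem:maps}
The maps in \eqref{eq:maps} satisfy Conditions (b) and (c) for every $v$.
\end{lemma}

\subsection{Comparison with earlier proofs}\label{sec:compare}

\paragraph{The proof by Bayes' rule.}
The proof in BDFT's Appendix~D.1 has three stages. Their Lemma~D.1 shows that the likelihood of the conditioning event is unchanged when the labels are permuted, and applies Bayes' rule to obtain a symmetry of $P(L\mid W\in\BB,U)$. Their Lemma~D.2 identifies the preimage $w^{-1}(\pi x)$ by two inclusions. A final calculation sums the conditional law over these preimages.

The first stage is the longest, and it can be omitted. For all $x\in\BB$, conditioning divides $P(W=x,U=v)$ by the same number, so it suffices to compare unconditional probabilities. Of the second stage we need just one inclusion, which is Condition~(b) itself. The third stage then reduces to one inequality.

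\paragraph{Proofs by counting.}
The March 2021 version of BDFT derives its sufficient conditions with the orbit--stabilizer theorem. So do \citet{xu2021}, for designs that permute one fixed assignment at random. Our proof does not compute the size of any orbit, stabilizer, or preimage.

\paragraph{General invariance results.}
One could also assemble Theorem~\ref{thm:main} from three standard facts, after adapting them to $\SAv$: symmetry survives conditioning on the selection, it passes through an equivariant map, and a symmetric law is uniform on orbits. A self-contained account would have to prove each of them. Our single comparison does the work of all three. It can also be phrased as an equality in law between $(\pi W,\pi U)$ and $(W,U)$, but that phrasing calls on the conditions outside the event $\{U=v\}$, where they are not needed.

\section{Permutation tests in two standard designs}

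We now apply the theorem to the designs studied by BDFT.

\begin{definition}[Stratified and completely randomized designs]
A stratified randomized design draws $L$ uniformly from the label vectors having a prescribed number $n_{a,k}$ of units with attribute $a$ in group $k$, for all $a$ and $k$. A completely randomized design draws $L$ uniformly from the label vectors having prescribed group sizes $n_1,\ldots,n_K$.
\end{definition}

One procedure covers both designs and every hypothesis $H_0^{\Hdom}$. Let $D=(U,(Y_i(W_i))_{i:U_i=1})$ record the focal units and their observed outcomes. Let $T(x;D)$ be any real-valued statistic of an exposure vector $x$ and of $D$.

\begin{procedure}\label{proc:test}
Use the maps in \eqref{eq:maps}.
\begin{enumerate}
\item Observe $W$ and $D$, and let $\BB$ be the orbit of $W$ under $\SAU$.
\item Report $\mathrm{pval}=|\{y\in\BB: T(y;D)\geq T(W;D)\}|\,/\,|\BB|$.
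\end{enumerate}
\end{procedure}

When $T$ reads only the focal coordinates of $x$, this amounts to shuffling the focal exposures within each level of the attribute. Procedures 1c and 2c of BDFT approximate this $p$-value by Monte Carlo.

\begin{corollary}[BDFT]\label{cor:test}
Under either design, if $H_0^{\Hdom}$ holds, then Procedure~\ref{proc:test} satisfies $P(\mathrm{pval}\leq\alpha\mid U)\leq\alpha$, and hence $P(\mathrm{pval}\leq\alpha)\leq\alpha$, for all $\alpha\in[0,1]$.
\end{corollary}

See Appendix~\ref{proof:cor} for the proof.

\section{Discussion}

We have shown that the uniformity behind permutation tests for peer effects follows from one injection between sets of assignments. The argument makes no use of the fact that the labels describe groups. It applies unchanged when $L_i$ also records a second treatment, as in \citet{xu2021}, or when $\SAv$ is replaced by a subgroup, as happens when the design also stratifies on covariates. The scope of the tests is otherwise the same as in BDFT. In particular, reading a rejection as a peer effect of the attribute still depends on the exposure being correctly specified.

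\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
Take any $x,y\in\BB$, and choose $\pi\in\SAv$ with $\pi x=y$. If a label vector $\ell$ has $w(\ell)=x$ and $u(\ell)=v$, then (a), (b), and (c) give, respectively,
\[
P(\pi\ell)=P(\ell),\qquad w(\pi\ell)=\pi x=y,\qquad u(\pi\ell)=\pi v=v.
\]
Distinct $\ell$ give distinct $\pi\ell$, so summing over these $\ell$ yields
\[
P(W=x,\ U=v)\ \leq\ P(W=y,\ U=v).
\]
Since $x$ and $y$ were arbitrary, $P(W=x,\ U=v)$ is the same for all $x\in\BB$, which proves~(i). Deleting every clause about $u$ and $U$, and with them the use of (c), proves~(ii).
\end{proof}

\subsection{Proof that each condition is needed}\label{proof:needed}

Let $N=K=2$, $A_1=A_2$, $\Wdom=\{1,2\}$, $v=(1,1)$, and $\BB=\{(1,2),(2,1)\}$. Conditions (a)--(c) hold if $L$ is uniform on $\Ldom$, $w(\ell)=\ell$, and $u(\ell)=v$ for all $\ell$. Each change below breaks only the named condition, and moves $q=P\{W=(1,2)\mid W\in\BB,\ U=v\}$ away from $1/2$.
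\begin{enumerate}[(a)]
\item Give $(1,2)$ probability $2/5$ and each other label vector probability $1/5$. Then $q=2/3$.
\item Set $w(\ell)=(1,2)$ for all $\ell$. Then $q=1$.
\item Set $u(\ell)=(0,0)$ for all $\ell\neq(1,2)$. Then $q=1$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:maps}}\label{proof:lemma}

\begin{proof}
We reindex the peers, as in \citet[Lemma~1]{xu2021}. Let $\pi A=A$. Unit $j$ is a peer of $i$ under $\ell$ exactly when $\pi(j)$ is a peer of $\pi(i)$ under $\pi\ell$, and $A_{\pi(j)}=A_j$. Hence $w_{\pi(i)}(\pi\ell)=w_i(\ell)$ for all $i$, which is (b). Applying the indicator of $\Hdom$ to both sides gives (c).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:test}}\label{proof:cor}

\begin{proof}
If $\pi A=A$, then unit $\pi(i)$ has the same attribute and label under $\pi\ell$ as unit $i$ has under $\ell$. So $\ell$ and $\pi\ell$ have the same attribute-by-group counts and the same group sizes, and Condition~(a) holds in both designs. Lemma~\ref{lem:maps} supplies (b) and (c).

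The rest is the usual rank argument \citep[Chapter~15]{lehmann2005}. Condition on an event $\{W\in\BB,\ U=v\}$ of positive probability, where $\BB$ is an orbit of $\SAv$. Every focal unit has exposure in $\Hdom$, so under the null $D$ is constant on this event, and $t=T(\cdot\,;D)$ is a fixed function on $\BB$. The test rejects exactly when $W$ lies in
\[
R=\bigl\{x\in\BB:\ |\{y\in\BB: t(y)\geq t(x)\}|\leq\alpha|\BB|\bigr\}.
\]
If $R$ is nonempty, let $x_0$ minimize $t$ on $R$. Then $R\subseteq\{y\in\BB:t(y)\geq t(x_0)\}$, so $|R|\leq\alpha|\BB|$. By Theorem~\ref{thm:main}(i), the conditional rejection probability is $|R|/|\BB|\leq\alpha$. Averaging over $\BB$, and then over $v$, gives the two claims.
\end{proof}

\end{document}
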